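# A Short Proof of the Uniqueness of the Least Squares Minimum for Bilinear Equations with Random Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The large-sample least squares cost of a system of bilinear equations is considered. The true vectors are nonzero, and the input components are independent and zero mean, with positive variances that are constant along each row or along each column. A theorem of Bai and Liu states that this cost has only one local minimum, up to scaling. A proof by a single inequality is given: the cost drops along the straight segment to a suitably scaled true solution. No derivative or matrix decomposition is used. The proof also covers inputs with a separable positive definite covariance. Two examples are included.**

## I. INTRODUCTION

Bilinear equations appear whenever a model is linear in each of two parameter vectors, as in Hammerstein system identification. Their least squares cost is not convex, so it may have false local minima. Bai and Liu [1, Theorem 2.1] stated conditions on random inputs that exclude such minima in the large-sample limit. Their proof derives two families of stationarity equations, solves one and substitutes the result into the other. It divides by quantities that vanish at certain stationary points, and these points need a further argument (see Example 1). In this paper we prove the theorem without finding any stationary point.

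After a change of variables, the theorem also follows from results on the more general problem of matrix factorization, which go back to Baldi and Hornik [2]. Among later proofs, [9] treats degenerate and nondegenerate stationary points separately, [6] analyzes second-order stationary points by elementary means, and [7] avoids Hessians by combining a reduction for deficient rank with rotations. Paths of nonincreasing cost are built in [11], but such paths alone do not exclude non-strict local minima.

The closest idea is due to Ge, Jin and Zheng [3], who use the direction toward an aligned true solution as a single direction of improvement. They evaluate the gradient and Hessian in that direction, and add a balancing penalty when there are two factors. Descent along straight segments is studied in [8], with sufficient conditions for two-layer linear models. We also use two standard devices: absorbing product weights into the unknowns (see [4]), and completing the square in one unknown, as in variable projection [5]. What we add is the observation that, once the true solution is scaled to match the length of one factor, convexity of the unit ball gives descent directly.

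We keep the notation of [1]. The data are $n\times m$ matrices $A(i)=(a_{jk}(i))$ and scalars

$$d_i=\mathbf y^{*T}A(i)\mathbf x^*+v_i,\qquad i=1,\dots,N,$$

where $\mathbf x^*\in\mathbf R^m$ and $\mathbf y^*\in\mathbf R^n$ are unknown. The noise $v_i$ is i.i.d. with zero mean and finite variance $\sigma_v^2$, and is uncorrelated with $A(i)$. The least squares cost is

$$J_N(\mathbf x,\mathbf y)=\frac1N\sum_{i=1}^N\big(d_i-\mathbf y^TA(i)\mathbf x\big)^2. \tag{I.1}$$

For the inputs considered below, the second moments do not depend on $i$. The expectation of $J_N$ is then, for every $N$,

$$J(\mathbf x,\mathbf y)=f(\mathbf x,\mathbf y)+\sigma_v^2,\qquad f(\mathbf x,\mathbf y)=\mathbf E\big(\mathbf y^TA(i)\mathbf x-\mathbf y^{*T}A(i)\mathbf x^*\big)^2. \tag{I.2}$$

As in [1], the sample second moments of the inputs and noise are understood to converge to their expectations, so that $J_N\to J$ as $N\to\infty$. This holds with probability one if, for instance, the pairs $(A(i),v_i)$ are i.i.d. Like the theorem of [1], all results below concern $J$.

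Section II proves the theorem and draws two consequences. Section III treats correlated inputs, and Section IV contains the examples.

## II. A SPECIAL CASE: INDEPENDENT INPUTS

Assume throughout that $\mathbf x^*\neq\mathbf 0$ and that $\mathbf y^*$ is *normalized*, meaning that its Euclidean norm $\|\mathbf y^*\|$ is $1$ and its first nonzero entry is positive. The solutions of $\mathbf y\mathbf x^T=\mathbf y^*\mathbf x^{*T}$ are

$$(\mathbf x,\mathbf y)=(\lambda\mathbf x^*,\ \mathbf y^*/\lambda),\qquad\lambda\ne0.$$

We call them the *true pairs*. Only $(\mathbf x^*,\mathbf y^*)$ has a normalized second vector. The sign rule serves to select this representative, and does not restrict the neighbors with which a local minimum is compared.

The variances below are taken to be positive. This is implicit in [1], since a row of zero variances would remove the corresponding $y_j$ from $J$, and likewise for a column.

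*Theorem 2.1 (Bai and Liu):* Let the components $a_{jk}(i)$ of $A(i)$ be independent, with zero means and variances $\sigma_{jk}^2>0$. Suppose that

$$\sigma_{j1}^2=\dots=\sigma_{jm}^2\ \text{ for all } j,\qquad\text{or}\qquad\sigma_{1k}^2=\dots=\sigma_{nk}^2\ \text{ for all } k. \tag{II.3}$$

Then every local minimum of $J$, either subject to $\|\mathbf y\|=1$ or over all of $\mathbf R^m\times\mathbf R^n$, is a true pair, and every true pair is a global minimum. Thus $(\mathbf x^*,\mathbf y^*)$ is the only normalized minimum, local or global.

*Proof:* By independence,

$$f(\mathbf x,\mathbf y)=\sum_{j,k}\sigma_{jk}^2\,(y_jx_k-y_j^*x_k^*)^2,$$

which vanishes exactly at the true pairs. We must show that a point with $f(\mathbf x,\mathbf y)>0$ is not a local minimum.

Either condition in (II.3) gives $\sigma_{jk}^2=p_jq_k$ with $p_j,q_k>0$. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm with weights $p_j$ on $\mathbf R^n$, and with weights $q_k$ on $\mathbf R^m$. For any true pair $(\mathbf u,\mathbf w)$, expanding the square gives

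$$f(\mathbf x,\mathbf y)=|\mathbf y|^2|\mathbf x|^2-2\langle\mathbf y,\mathbf w\rangle\langle\mathbf x,\mathbf u\rangle+|\mathbf w|^2|\mathbf u|^2. \tag{II.4}$$

Fix a point with $\mathbf y\ne\mathbf 0$. Move a constant factor between the $p_j$ and the $q_k$ so that $|\mathbf y|=1$. Choose the true pair so that $|\mathbf w|=1$ and $c=\langle\mathbf y,\mathbf w\rangle\ge0$. For $0\le t\le1$, put

$$\mathbf x_t=(1-t)\mathbf x+t\mathbf u,\qquad\mathbf y_t=(1-t)\mathbf y+t\mathbf w,\qquad c_t=\langle\mathbf y_t,\mathbf w\rangle=(1-t)c+t.$$

Since $|\mathbf y_t|\le1$,

$$\begin{aligned}f(\mathbf x_t,\mathbf y_t)&\le|\mathbf x_t|^2-2c_t\langle\mathbf x_t,\mathbf u\rangle+|\mathbf u|^2\\&=|\mathbf x_t-c_t\mathbf u|^2+(1-c_t^2)|\mathbf u|^2\\&=(1-t)^2|\mathbf x-c\mathbf u|^2+(1-c_t^2)|\mathbf u|^2,\end{aligned}\tag{II.5}$$

with equality at $t=0$. As $c_t$ runs linearly from $c\in[0,1]$ to $1$, each of the last two terms is either identically zero or strictly decreasing. Hence, if $f(\mathbf x,\mathbf y)>0$,

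$$f(\mathbf x_t,\mathbf y_t)<f(\mathbf x,\mathbf y)\qquad\text{for all }0<t\le1,$$

and $(\mathbf x,\mathbf y)$ is not a local minimum. Under the constraint $\|\mathbf y\|=1$, use the points $(\|\mathbf y_t\|\mathbf x_t,\ \mathbf y_t/\|\mathbf y_t\|)$, which have the same costs and tend to $(\mathbf x,\mathbf y)$ as $t\to0$.

Without the constraint, $\mathbf y=\mathbf 0$ is also possible. If $\mathbf x\ne\mathbf 0$, exchange the roles of the two vectors. At the origin, use $f(t\mathbf x^*,t\mathbf y^*)=(1-t^2)^2f(\mathbf 0,\mathbf 0)$. ■

The case of i.i.d. components [1, Corollary 2.1] is included. The proof also tells how much is gained along the segment.

*Corollary 2.1:* Under the assumptions of Theorem 2.1, let $\mathbf y\neq\mathbf 0$ and let $(\mathbf x_t,\mathbf y_t)$ be the segment above. Then

$$J(\mathbf x_t,\mathbf y_t)-\sigma_v^2\le(1-t^2)\big(J(\mathbf x,\mathbf y)-\sigma_v^2\big),\qquad0\le t\le1.$$

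*Proof:* We have $1-c_t=(1-t)(1-c)$ and $1+c_t\le(1+t)(1+c)$. Thus $1-c_t^2\le(1-t^2)(1-c^2)$. Insert this and $(1-t)^2\le1-t^2$ in (II.5). ■

The calculation in [1] identifies the stationary points at which both vectors are nonzero. We did not need this fact, but the same segment recovers it.

*Corollary 2.2:* Under the assumptions of Theorem 2.1, every stationary point of $J$ with $\mathbf x\ne\mathbf 0$ and $\mathbf y\ne\mathbf 0$ is a true pair.

*Proof:* The right side of (II.5) exceeds the left by

$$(1-|\mathbf y_t|^2)|\mathbf x_t|^2=2t(1-t)(1-c)|\mathbf x_t|^2.$$

Therefore

$$-\frac12\,\frac{d}{dt}f(\mathbf x_t,\mathbf y_t)\Big|_{t=0}=|\mathbf x-c\mathbf u|^2+c(1-c)|\mathbf u|^2+(1-c)|\mathbf x|^2.$$

At a stationary point these three nonnegative terms vanish. The third gives $c=1$, that is, $\mathbf y=\mathbf w$. The first then gives $\mathbf x=\mathbf u$. ■

## III. MORE GENERAL CASES

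The descent argument used the inputs only through (II.4), and the two inner products there need not be diagonal.

*Theorem 3.1:* Let the components of $A(i)$ have zero means and covariances

$$\mathbf E\big(a_{jk}(i)\,a_{lr}(i)\big)=P_{jl}Q_{kr}, \tag{III.6}$$

where $P$ and $Q$ are symmetric positive definite matrices of orders $n$ and $m$. Then the conclusions of Theorem 2.1 and of both corollaries hold.

*Proof:* Take $\langle\mathbf y,\mathbf w\rangle=\mathbf y^TP\mathbf w$ and $\langle\mathbf x,\mathbf u\rangle=\mathbf x^TQ\mathbf u$. By (III.6), for arbitrary vectors,

$$\mathbf E\big[(\mathbf y^TA(i)\mathbf x)(\mathbf w^TA(i)\mathbf u)\big]=\langle\mathbf y,\mathbf w\rangle\langle\mathbf x,\mathbf u\rangle.$$

Expanding (I.2) therefore gives (II.4). The covariance $P\otimes Q$ is positive definite, so $f$ again vanishes only when $\mathbf y\mathbf x^T=\mathbf y^*\mathbf x^{*T}$. A positive constant factor can be moved between $P$ and $Q$, and the arguments following (II.4) apply unchanged. ■

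## IV. EXAMPLES

The first example shows why stationarity equations alone cannot prove Theorem 2.1. The second shows that condition (II.3) cannot simply be deleted.

*Example 1:* Let $m=1$, $n=2$, $x^*=1$ and $\mathbf y^*=(1,0)^T$, with unit variances. Then

$$f(x,\mathbf y)=(xy_1-1)^2+x^2y_2^2.$$

The normalized point $x=0$, $\mathbf y=(0,1)^T$ has $f=1$. It minimizes $f$ in $x$ for fixed $\mathbf y$, and in $\mathbf y$ for fixed $x$. So it is stationary without being a true pair, and the division by $\mathbf x^T\mathbf x$ in [1] is not available there. In our proof this point needs no special treatment. The segment is $x_t=t$, $\mathbf y_t=(t,1-t)^T$, and

$$f(x_t,\mathbf y_t)=1-t^2-2t^3(1-t)\le1-t^2.$$

*Example 2:* General weights are known to create false local minima in low-rank approximation [10], and the same happens here. Let $m=n=2$, $\mathbf x^*=\sqrt2\,(1,1)^T$ and $\mathbf y^*=(1,1)^T/\sqrt2$. Take independent zero mean components with $\sigma_{11}^2=\sigma_{22}^2=1$ and $\sigma_{12}^2=\sigma_{21}^2=0.1$. Then

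$$f=(y_1x_1-1)^2+(y_2x_2-1)^2+0.1\big[(y_1x_2-1)^2+(y_2x_1-1)^2\big].$$

On the closed set where $\|\mathbf y\|=1$ and $y_1y_2\le0$, this function tends to infinity with $\|\mathbf x\|$, so it attains its minimum. It equals $0.8$ at $\mathbf x=\sqrt2\,(1,-1)^T$, $\mathbf y=(1,-1)^T/\sqrt2$, and it is at least $1$ whenever $y_1y_2=0$. A minimizer on this set therefore has $y_1y_2<0$. It is a local minimum subject to $\|\mathbf y\|=1$, and it is not a true pair.
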